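\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Mm}{\mathfrak{M}}
\newcommand{\piref}{\pi_{\mathsf{ref}}}
\newcommand{\pihat}{\widehat{\pi}}
\newcommand{\ghat}{\widehat{g}}
\newcommand{\what}{\widehat{w}}
\newcommand{\sdim}{\mathsf{sdim}}
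\newcommand{\rdim}{\mathsf{rdim}}
\newcommand{\Cand}{\mathsf{Cand}}
\newcommand{\chipo}{$\chi$\texttt{PO}}
\newcommand{\ind}{\mathbf{1}}

\title{What Must Be Learned to Avoid Overoptimization?\\
{\Large A Characterization of Offline Alignment}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An offline alignment method is robust to overoptimization if it competes with every policy that the preference data cover. The standard route to this guarantee, taken by $\chi^2$-Preference Optimization (\chipo), is to estimate the reward function and then regularize. For a finite reward class, this gives regret of order $\sqrt{C/n}$ from $n$ comparisons against policies with coverage coefficient $C$. We ask which reward classes admit such guarantees under any algorithm.

We give two characterizations in the distribution-free setting. First, vanishing regret against all covered policies is possible if and only if a combinatorial parameter of the \emph{signs} of reward gaps is finite at every scale. When this parameter is bounded by $d$, the worst-case regret is $(Cd/n)^{1/3}$ up to logarithms, so the square-root rate is not universal. Second, for classes closed under negation whose prompts can be duplicated, the square-root rate is attainable up to logarithms if and only if a second parameter, which measures reward gaps only \emph{up to a multiplicative factor}, is polylogarithmic. If the class is also convex, we determine its minimax regret up to a squared logarithm. Neither criterion requires the reward to be learnable. We exhibit a class on which the square-root rate is attainable, while \chipo, \texttt{DPO} and likelihood-based pessimism all have constant regret.
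\end{abstract}

\section{Introduction}

Methods for aligning a language model with human feedback fit a reward function, explicitly or implicitly, to a set of comparisons, and then move the model toward responses that score well \citep{christiano,rafailov}. The fitted reward is reliable only near the data, so optimizing it too hard makes the model worse. This is known as \emph{overoptimization} \citep{gao}. In theory, resistance to it is expressed through \emph{single-policy concentrability}: regret against a policy $\pi$ should depend only on a coefficient $\cC^\pi$ that measures how well the data cover $\pi$.

\citet{chipo} asked whether overoptimization reflects a lack of information or a defect of the algorithm. For a finite class $\cR$ of rewards they showed that it is the latter. Their method, \chipo, has regret of order $\sqrt{\cC^\pi\log|\cR|/n}$. Its analysis first bounds the mean squared error of the fitted reward, and then uses $\chi^2$-regularization to transfer that bound to the learned policy. They left open the minimax sample complexity for general classes.

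Accurate reward estimation is thus sufficient for alignment, but it is a demanding requirement. The strength of a preference may vary unpredictably from one prompt to the next even when its direction follows a simple rule. This leaves two questions.
\begin{itemize}
\item For which reward classes can overoptimization be avoided at all?
\item For which classes is the square-root guarantee of \chipo{} attainable, and does attaining it require learning the reward?
\end{itemize}

\subsection{Contributions}

We answer the first question for all reward classes, and the second for classes that are closed under negation and whose prompts can be duplicated.

\begin{center}
\begin{tabular}{lll}
\toprule
Goal & What must be learned & Necessary and sufficient condition\\
\midrule
Vanishing regret & Signs of reward gaps & Finite sign dimension (Theorem~\ref{thm:char})\\
Regret $\widetilde O(\sqrt{C/n})$ & Reward gaps up to a factor & Polylogarithmic ratio dimension (Theorem~\ref{thm:sqrt})\\
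\bottomrule
\end{tabular}
\end{center}

The first result is a dichotomy. Either one algorithm competes with all covered policies at once, or no amount of data suffices to compete even with policies whose density ratio to the reference policy is at most $2$.

Between the two conditions lies a slower regime. With sign dimension $d$, regret $\varepsilon$ takes $\widetilde\Theta(Cd/\varepsilon^3)$ comparisons in the worst case (Theorem~\ref{thm:rates}). The algorithm that attains this rate is a form of Best-of-$N$ sampling.

Two consequences concern reward estimation. For convex symmetric classes we identify the minimax rate, whose dependence on coverage can be polynomially better than the one obtained through mean squared error (Corollary~\ref{cor:convex}). For other classes, likelihood-based methods can fail entirely even though the square-root rate is attainable (Proposition~\ref{prop:fail}).

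\paragraph{Technical highlights.}
Our square-root algorithm replaces the $\chi^2$ penalty by a \emph{rising bar}. It scans samples from the reference policy and accepts the $i$th only if it is judged to beat the incumbent by a margin proportional to $i$. Multiplicative errors in these judgments cost little. The judges cannot be fitted by regression, so we select them by letting candidates audit one another. For the converse, we use large ratios between gaps to hide a preference on a sparse set of prompts. A comparator can exploit this set at little cost in coverage, while a learner cannot detect it.

\subsection{Paper Organization}
Section~\ref{sec:background} gives the setting. Section~\ref{sec:main} defines the two dimensions, presents the algorithms and states the main theorems. Section~\ref{sec:understanding} compares alignment with reward estimation, Section~\ref{sec:sketch} outlines the analysis, and Section~\ref{sec:discussion} discusses limitations. Related work and complete proofs are in the appendix.

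\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, $t_+=\max\{t,0\}$ and $\sigma(t)=1/(1+e^{-t})$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. We write $\mathrm{polylog}(t)$ for a bound $A\log^A(et)$, where $A$ may depend on the reward class only.

\section{Background}\label{sec:background}

\subsection{Offline Alignment}

Let $\mathcal X$ and $\mathcal A$ be countable sets of prompts and responses. Let $\cR$ be any nonempty class of functions $\mathcal X\times\mathcal A\to[0,1]$. The \emph{gap} of $r\in\cR$ at a triple $(x,a,b)$ is
\[
\Delta_r(x,a,b)=r(x,a)-r(x,b).
\]
An \emph{instance} consists of a prompt distribution $\rho$, a reference policy $\piref$ and a reward $r^\star\in\cR$. The data are $n$ independent tuples $(x,a,b,y)$. Here $x\sim\rho$, the responses $a,b$ are independent draws from $\piref(\cdot\mid x)$, and $y\sim\mathrm{Ber}(\sigma(\Delta_{r^\star}(x,a,b)))$ is a Bradley--Terry label indicating that $a$ was preferred.

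An algorithm knows $\cR$ and $\piref$, and outputs a policy $\pihat\ll\piref$. This support condition holds for regularized RLHF, \texttt{DPO}, \chipo{} and Best-of-$N$. Without it, adding one response known to be optimal would make any class trivial. We impose no other restriction on $\pihat$.

The value of a policy is $J(\pi)=\E_{x\sim\rho,a\sim\pi(\cdot\mid x)}[r^\star(x,a)]$. Its coverage coefficients are
\[
\cC^\pi=\E_{x\sim\rho,\,a\sim\pi(\cdot\mid x)}\Big[\frac{\pi(a\mid x)}{\piref(a\mid x)}\Big],
\qquad
\cC^\pi_\infty=\sup_{x,a}\frac{\pi(a\mid x)}{\piref(a\mid x)},
\]
with $0/0=0$. The first is the coefficient used by \citet{chipo}. The \emph{minimax regret} of $\cR$ at coverage $C$ is
\[
\Mm_n(C)=\inf_{\text{algorithm}}\ \sup_{\text{instance}}\ \sup_{\pi:\,\cC^\pi\le C}\ \big\{J(\pi)-\E J(\pihat)\big\}.
\]
Define $\Mm_n^\infty(C)$ in the same way with $\cC^\pi_\infty\le C$. Then $\Mm_n^\infty(C)\le\Mm_n(C)$.

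Some of our results use the following two properties.
\begin{itemize}
\item $\cR$ is \emph{symmetric} if $r\in\cR$ implies $1-r\in\cR$.
\item $\cR$ has \emph{duplicable prompts} if each $x$ has infinitely many copies $x'$ with $r(x',\cdot)=r(x,\cdot)$ for all $r\in\cR$. This holds, for example, when prompts carry an identifier that the reward ignores.
\end{itemize}

\subsection{Guarantees through Reward Estimation}

With the policy class induced by $\cR$, both \texttt{DPO} and \chipo{} compute a maximum likelihood estimate $\widehat r\in\cR$ and return its regularized optimal policy. For finite $\cR$ and regularization level $\beta$, \citet[Theorem 3.1]{chipo} prove that with probability $1-\delta$, \chipo{} satisfies
\begin{equation}\label{eq:chipo}
J(\pi)-J(\pihat)\lesssim\beta\,\cC^\pi+\frac{\log(|\cR|/\delta)}{\beta n}\qquad\text{for all }\pi.
\end{equation}
More generally, their argument converts a mean squared error $\varepsilon_{\mathsf{stat}}^2$ for the gaps into regret $\sqrt C\,\varepsilon_{\mathsf{stat}}$. It gives no guarantee when the gaps cannot be estimated.

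\section{Characterizing Offline Alignment}\label{sec:main}

\subsection{Framework: Signs and Ratios of Reward Gaps}

For $u<v$, call triples $z_1,\dots,z_d$ \emph{$(u,v)$-shattered} if for every $S\subseteq[d]$ some $r\in\cR$ has $\Delta_r(z_i)\ge v$ for $i\in S$ and $\Delta_r(z_i)\le u$ for $i\notin S$. Let $\dim(u,v)$ be the supremum of the sizes of such sets. This is fat-shattering at fixed levels \citep{kearns,abch}. Estimating the gaps involves all levels, whereas alignment involves only the following ones.

\begin{definition}[Sign and ratio dimensions]
For $\gamma>0$, define
\begin{align*}
\sdim(\gamma)&=\dim(-\gamma,\gamma),\\
\rdim(\gamma)&=\min\big\{K\in\{2,3,\dots\}:\ \dim(\theta,K\theta)\le K\ \text{ for all }\theta\ge\gamma\big\}.
\end{align*}
\end{definition}

The sign dimension counts comparisons whose direction can be reversed independently. The ratio dimension is large when many gaps can independently change by a large factor. It is always finite, since $\dim(\theta,K\theta)=0$ once $K\theta>1$. What matters is its growth as $\gamma\to0$.

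\subsection{The Algorithms}

A \emph{slate} of size $k$ is a tuple $Z=(x,a_1,\dots,a_k)$, where $x\sim\rho$ and the $a_i$ are independent draws from $\piref(\cdot\mid x)$. We abbreviate $r_i=r^\star(x,a_i)$. Both algorithms answer a prompt by drawing a slate and returning one of its entries. They share two ingredients.

\paragraph{Candidate judges.}
A \emph{judge} is a map $g$ from triples to $\{0,1\}$. It is \emph{$(u,v)$-correct} on $Z$ if, for all $i,j$, we have $g(x,a_i,a_j)=1$ when $r_i-r_j\ge v$ and $g(x,a_i,a_j)=0$ when $r_i-r_j\le u$. From unlabeled slates, Lemma~\ref{lem:cand} constructs a finite set $\Cand(u,v)$ of judges, one of which is correct on most slates. The logarithm of its size is nearly linear in $\dim(u,v)$.

\paragraph{Planted slates.}
Given a sample $(x,a,b,y)$, place $a$ at a uniformly random position $P\in[k]$ and fill the other positions with fresh draws from $\piref(\cdot\mid x)$. The result is a slate $Z$ that is independent of $P$. Put
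\[
\what(i)=k\,y\,\ind\{P=i\},\qquad w_i=\E_{b\sim\piref(\cdot\mid x)}\big[\sigma(r_i-r^\star(x,b))\big].
\]
Since $1/6\le\sigma'\le1/4$ on $[-1,1]$,
\begin{equation}\label{eq:plant}
\E[\what(i)\mid Z]=w_i,\qquad \E[\what(i)^2\mid Z]\le k,\qquad
\frac{r_i-r_j}{6}\le w_i-w_j\le\frac{r_i-r_j}{4}\quad\text{if }r_i\ge r_j .
\end{equation}

\begin{algorithm}[ht]
\caption{\texttt{Tournament}}\label{alg:tour}
\begin{algorithmic}[1]
\Statex \textbf{input:} scale $\gamma$, slate size $k$, and $n$ comparisons.
\State Build $\cG=\Cand(-\gamma,\gamma)$ from slates drawn at the first $\lfloor n/2\rfloor$ prompts.
\State For $g\in\cG$ and $i<j$, let $i$ beat $j$ if $g(x,a_i,a_j)=1$, and let $j$ beat $i$ otherwise. Let $i_g(Z)$ be the first index with the most wins.
\State Plant the other comparisons in slates. Let $\ghat\in\cG$ maximize the average of $\what(i_g)$.
\State \textbf{return} the policy that draws a slate and outputs $a_{i_{\ghat}}$.
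\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:tour} uses signs only, and searches equally hard at every prompt. Algorithm~\ref{alg:bar} doubles the slate repeatedly, and demands a larger improvement at each doubling.

\begin{algorithm}[ht]
\caption{\texttt{RisingBar}}\label{alg:bar}
\begin{algorithmic}[1]
\Statex \textbf{input:} ratio $K\ge2$, scale $\gamma$, regularization level $\beta$, and $n$ comparisons.
\State Let $\ell$ be the largest $j\ge1$ with $36K^2(\gamma+\beta2^j)\le1$. If there is none, return $\piref$.
\State Form $2\ell$ disjoint batches of $m=\lfloor n/(2\ell)\rfloor$ comparisons. Initialize the incumbent $i_0\equiv1$.
\For{$j=1,\dots,\ell$}
\State Set $k=2^j$, $\theta_1=\gamma+\beta k$, $\theta_2=6K\theta_1$ and $\theta_3=6K\theta_2$.
\State From a fresh batch, build the set of \emph{panels} $\cG=\prod_{t=1}^3\Cand(\theta_t,K\theta_t)$.
\State For $g=(g_1,g_2,g_3)\in\cG$, define $i_g(Z)$ by a scan. Start at $c=i_0(Z)$, and for $i=1,\dots,k$ replace $c$ by $i$ if $g_2(x,a_i,a_c)=1$. The final $c$ is $i_g(Z)$.
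\State Plant another fresh batch. For $g,f\in\cG$, compute the averages $\overline X^1_{g,f},\overline X^2_{g,f}$ of
\begin{align*}
X^1_{g,f}&=\ind\{i_g\ne i_0,\ f_1(x,a_{i_g},a_{i_0})=0\}\cdot\big(\theta_2/12-\what(i_g)+\what(i_0)\big),\\
X^2_{g,f}&=\ind\{f_3(x,a_{i_f},a_{i_g})=1\}\cdot\big(\what(i_f)-\what(i_g)-\theta_3/12\big).
\end{align*}
\State Let $\ghat$ minimize $\max_{f\in\cG}\max\{\overline X^1_{g,f},\overline X^2_{g,f}\}$. Replace $i_0$ by $i_{\ghat}$, a function of $(x,a_1,\dots,a_k)$.
\EndFor
\State \textbf{return} the policy that draws a slate of size $2^\ell$ and outputs $a_{i_0}$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}

Our first theorem holds with no assumption on the class.

\begin{theorem}[Characterization of offline alignment]\label{thm:char}
For every reward class $\cR$, the following are equivalent.
\begin{enumerate}[(a)]
\item There are an algorithm and a sequence $\varepsilon_n\to0$ such that $J(\pi)-\E J(\pihat)\le\sqrt{\cC^\pi}\,\varepsilon_n$ for all instances and all policies $\pi$.
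\item $\Mm_n^\infty(2)\to0$.
\item $\sdim(\gamma)<\infty$ for all $\gamma>0$.
\end{enumerate}
Moreover, if $\sdim(\gamma)=\infty$, then $\Mm_n^\infty(2)\ge\gamma/4$ for every $n$.
\end{theorem}

The obstacle is therefore information-theoretic exactly when the sign dimension is infinite at some scale. The next theorem gives the rates.

\begin{theorem}[Rates in terms of the sign dimension]\label{thm:rates}
Let $n\ge4$, $C\ge2$ and $\gamma>0$.
\begin{enumerate}
\item Every class, with $d=\sdim(\gamma)$, satisfies
\[
\Mm_n(C)\lesssim\gamma+\Big(\frac{C(d+1)\log^2n}{n}\Big)^{1/3},\qquad
\Mm_n^\infty(C)\lesssim\gamma+\Big(\frac{C(d+1)\log^3n}{n}\Big)^{1/2}.
\]
Both bounds are attained by Algorithm~\ref{alg:tour}.
\item Every class with duplicable prompts satisfies $\Mm_n^\infty(C)\ge\gamma/4$ whenever $n\le C\cdot\sdim(\gamma)/2$.
\item For each $d\ge1$ there is a symmetric class, with sign dimension at most $d$ at all scales, such that $\Mm_n(C)\gtrsim\min\{1,(Cd/n)^{1/3}\}$ for all such $n$ and $C$.
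\end{enumerate}
\end{theorem}

At fixed accuracy, parts 1 and 2 show that the sample complexity of each class with duplicable prompts is the product of coverage and sign dimension, up to logarithms and a constant change of scale. Part 3 shows that no algorithm can improve the cube root. The ratio dimension determines when the square root is recovered.

\begin{theorem}[Guarantee for \texttt{RisingBar}]\label{thm:bar}
Let $n\ge4$, $K\ge2$, $\gamma>0$ and $\beta\in[1/n,1]$. Suppose that $\dim(\theta,K\theta)\le d$ for all $\theta\ge\gamma$. Then on every instance, Algorithm~\ref{alg:bar} satisfies
\begin{equation}\label{eq:bar}
J(\pi)-\E J(\pihat)\lesssim K^3(\gamma+\beta\,\cC^\pi)+\frac{(d+1)\log^4n}{\beta n}\qquad\text{for all }\pi.
\end{equation}
Consequently, for all $C\ge1$,
\begin{equation}\label{eq:bar2}
\Mm_n(C)\lesssim K^3\gamma+\sqrt{\frac{K^3C(d+1)}{n}}\,\log^2n.
\end{equation}
\end{theorem}

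The tradeoff in \eqref{eq:bar} has the same form as \eqref{eq:chipo}, but it does not require the gaps to be estimable. Our second characterization shows that its hypothesis is essentially necessary.

\begin{theorem}[Characterization of the square-root rate]\label{thm:sqrt}
For every symmetric class with duplicable prompts, the following are equivalent.
\begin{enumerate}[(a)]
\item $\Mm_n(C)\le\sqrt{C/n}\cdot\mathrm{polylog}(n)$ for all $n\ge1$ and $C\ge1$.
\item $\Mm_n(2)\le\mathrm{polylog}(n)/\sqrt n$ for all $n\ge1$.
\item $\rdim(\gamma)\le\mathrm{polylog}(1/\gamma)$ for all $\gamma\in(0,1]$.
\end{enumerate}
The implication from (c) to (a) holds for every class.
\end{theorem}

Symmetry cannot simply be dropped from the converse. With two responses and arbitrary nonnegative gaps, the ratio dimension is large, yet the first response is always optimal.

\section{Understanding the Characterization: Alignment versus Reward Estimation}\label{sec:understanding}

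\subsection{Minimax Rates for Convex Classes}

For convex symmetric classes, the sign dimension controls shattering at all levels. This gives a rate that is tight for each class separately.

\begin{corollary}\label{cor:convex}
Let $\cR$ be convex and symmetric, with duplicable prompts. For $n\ge4$ and $C\ge2$, put
$\gamma_n(C)=\inf\{\gamma>0:\ C\cdot\sdim(\gamma)\le n\gamma^2\}$. Then
\[
\tfrac16\,\gamma_n(C)\le\Mm_n^\infty(C)\le\Mm_n(C)\lesssim\gamma_n(C)\log^2n .
\]
\end{corollary}

For example, take $r_\vartheta=(1+\langle\vartheta,\phi(x,a)\rangle)/2$, where $\vartheta$ and the features lie in the unit ball of a Hilbert space. Suppose that each vector $e_i$ of an infinite orthonormal sequence occurs, together with $-e_i$, among the features of some prompt. The usual margin bound gives $\sdim(\gamma)=\lfloor\gamma^{-2}\rfloor$. The sample complexity is then $\widetilde\Theta(C/\varepsilon^4)$. Inserting the standard dimension-free error $\varepsilon_{\mathsf{stat}}^2\asymp n^{-1/2}$ into $\sqrt C\,\varepsilon_{\mathsf{stat}}$ would give $C^2/\varepsilon^4$.

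\subsection{An Illustrative Example}

Let $\mathcal X=\mathbb N$ and $\mathcal A=\{a,b\}$, and fix $r(x,b)=1/2$. The class consists of one reward $r^-$ and a reward $r_T$ for each $T\subseteq\mathbb N$, with gaps
\[
\Delta_{r^-}(x,a,b)=-\tfrac1{20},\qquad
\Delta_{r_T}(x,a,b)=\begin{cases}1/2,&x\in T,\\ 1/20,&x\notin T.\end{cases}
\]
Only one bit matters here, namely which response is better. The reward itself cannot be estimated, because $T$ is arbitrary at unseen prompts.

Let $\mathcal L(r)$ be the negative log-likelihood and $J_r$ the value under reward $r$. We consider two families of methods.
\begin{itemize}
\item \emph{Plug-in methods} compute a maximum likelihood estimate. At each prompt they maximize its expectation minus a nonnegative penalty that vanishes at $\piref$. These include RLHF, \texttt{DPO} and \chipo.
\item \emph{Likelihood-based pessimistic methods} maximize
\[
\inf_{r\in\cR}\big\{J_r(\pi)-J_r(\piref)+\psi(\mathcal L(r))\big\}-\Omega(\pi).
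\]
Here $\psi$ is nondecreasing, takes values in $[0,\infty]$ and is finite at $\min\mathcal L$, and $\Omega\ge0$ vanishes at $\piref$. Both may depend on the data. These include confidence sets of any radius and their Lagrangian versions \citep{zhan,liu}, with $\piref$ as the baseline.
\end{itemize}

\begin{proposition}\label{prop:fail}
For this class, $\Mm_n(C)\lesssim\sqrt{C/n}\,\log^2n$ for $n\ge4$. There is nevertheless a sequence of instances on which every plug-in method and every likelihood-based pessimistic method has expected regret at least $1/40-o(1)$ as $n\to\infty$, against a policy with $\cC_\infty^\pi=2$.
\end{proposition}

The likelihood favors the wrong direction, because the freedom to choose $T$ lets $r_T$ fit the label noise.

\section{Analysis: Proof Sketch for Theorem~\ref{thm:sqrt}}\label{sec:sketch}

\paragraph{Coverage as search depth.}
A sample from any policy $\pi$ can be found in an i.i.d.\ sequence from $\piref$, at an index $I$ with $\E[I-1]\le\cC^\pi$ (Lemma~\ref{lem:index}). It therefore suffices to return a response whose reward is at least $r_i-\lambda i$ for every $i$, as this gives regret at most $2\lambda\cC^\pi$. A scan with correct judges achieves this, up to an additive term of order $K^2\gamma$. Every replacement is an improvement, and a rejected challenger is better by at most $K$ times the bar.

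\paragraph{Auditing.}
A panel $g$ makes two claims about each slate: any change of incumbent gains a definite margin, and its final choice is nearly the best. An auditor $f$ identifies the slates on which it disputes a claim, and the claim is tested on those slates alone. If disputes have probability $q$, the test has variance $O(kq)$. When either panel is correct, its mean has magnitude at least of order $\beta kq$. These terms offset, leaving an error of order $\log|\cG|/(\beta m)$ that does not depend on $k$.

\paragraph{Necessity.}
Suppose many gaps can independently have magnitude $s$ or at most $s/k$. Make a random $1/k$ fraction of them large, and multiply all gaps by an unknown sign. Give the relevant response reference probability of order $1/k$. A comparator uses it only on the sparse set, so it gains order $s/k$ with bounded coverage. The learner sees a bias of order $s/k$ in one out of every $k$ comparisons, and needs order $k^3/s^2$ samples to find the sign. At that sample size, regret $s/k$ exceeds $1/\sqrt n$ by a factor $\sqrt k$.

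Shattering only gives inequalities, so the exact values of the gaps could reveal the sign. Lemma~\ref{lem:cube} removes this possibility at a logarithmic cost.

\section{Discussion}\label{sec:discussion}

Avoiding overoptimization requires learning the direction of preferences. Doing so at the square-root rate also requires, for symmetric classes, learning their order of magnitude. Neither requires an accurate reward model.

These results are statistical and distribution-free. Both algorithms enumerate candidate judges, and we do not claim that they are computationally efficient. For an arbitrary individual class, our upper and lower bounds can differ by a polynomial in $1/\varepsilon$. Closing that gap, characterizing the square-root rate without symmetry, and obtaining instance-optimal bounds for a fixed reference policy remain open.

\appendix

\section{Additional Related Work}

\paragraph{Theory of offline alignment.}
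Single-policy guarantees are known for linear rewards and for classes of bounded cardinality or covering number \citep{zhu,zhan,liu,chipo}. Offline policy learning also gives guarantees relative to a given policy class of bounded Natarajan dimension \citep{jin}. These are sufficient conditions. Known lower bounds construct particular hard classes \citep{rashid,zhu,kim}. To our knowledge, Theorems~\ref{thm:char} and~\ref{thm:sqrt} are the first necessary and sufficient conditions for competing with all covered policies from Bradley--Terry comparisons.

\paragraph{Inference-time alignment.}
\citet{bon} show that, given a reward model with mean squared error $\varepsilon_{\mathsf{stat}}^2$, Best-of-$N$ has regret of order $(C\varepsilon_{\mathsf{stat}}^2)^{1/3}$ up to logarithms, and that $\chi^2$-regularization does better. Their cube root is a limitation of one algorithm. The one in Theorem~\ref{thm:rates} applies to all algorithms. \citet{sriraman} analyze the win rate of Best-of-$N$ given a bound on ordinal error.

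Closest in aim is \citet{hanneke}, who introduce a dimension for a PAC model of inference-time alignment and show that version-space pessimism can fail there. Their training data identify acceptable responses. We study noisy comparisons, real-valued rewards and the dependence on coverage.

\paragraph{Tools.}
The distinction between learning a decision rule and learning a probability goes back at least to \citet{kearns}. Lemma~\ref{lem:cand} combines sample compression for partial concepts \citep{moran,ahhm} with the enumeration of labelings used by \citet{hopkins}. Lemma~\ref{lem:index} is the Poisson representation of \citet{li}. Lemma~\ref{lem:cube} adapts the counting argument of \citet{abch}; shattering with nearly prescribed values also appears in \citet{anthony}. The use of a round-robin winner under imprecise comparisons follows \citet{ajtai}. Our audits are related to multicalibration tests \citep{hkrr} and to disagreement-based regression \citep{amortila}.

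\section{Preliminaries}

We use the one-inclusion theorem of \citet{hlw}. For a binary class of VC dimension at most $d$ on a finite set, it gives a rule that predicts the label of a point from the labels of all the others, and makes at most $d$ leave-one-out mistakes on each concept.

\begin{lemma}[Candidate judges]\label{lem:cand}
Suppose $\dim(u,v)\le d$. Let $m\ge2$ and $L=c(d+1)\log^2(mk)$, where $c$ is a large absolute constant. From $m$ independent unlabeled slates of size $k$, one can construct a set $\Cand(u,v)$ with $\log|\Cand(u,v)|\le L$ and the following property. With probability at least $1-1/m$, it contains a judge that is $(u,v)$-correct on a fresh slate with probability at least $1-L/m$.
\end{lemma}

\begin{proof}
Each $r\in\cR$ labels a triple $1$ if its gap is at least $v$, labels it $0$ if its gap is at most $u$, and otherwise leaves it unlabeled. On any finite set of triples, the complete labelings that arise in this way have VC dimension at most $d$.

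Given $t=3(d+1)$ labeled triples and a test triple, apply the one-inclusion rule to these complete labelings. If the test triple is among the labeled ones, repeat its label. On inputs consistent with no complete labeling, predict $0$. By exchangeability, this predictor has expected error at most $d/(t+1)<1/3$ under any distribution on triples labeled by $r^\star$.

Let $U$ be the set of triples that occur in the $m$ slates and are labeled by $r^\star$, so $|U|\le mk^2$. If $U$ is nonempty, the minimax theorem gives a distribution over $t$-tuples from $U$ whose predictor errs at each point of $U$ with probability at most $1/3$. By Hoeffding's inequality and a union bound, some majority of $T=O(\log(mk))$ such predictors is right on all of $U$.

This majority is described by $\kappa=tT$ items, each consisting of a slate index, two positions and a label. Let $\Cand(u,v)$ contain the majorities given by all $(2mk^2)^\kappa$ descriptions. Its construction uses no labels, and some member is correct on all $m$ slates. The latter also holds when $U$ is empty.

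If $\kappa>m/2$, then $L\ge m$ and there is nothing more to prove. Otherwise, fix a description. Its judge depends on at most $\kappa$ slates. The probability that it has failure rate above $L/m$ and is correct on all the other slates is at most $e^{-L/2}$. A union bound over descriptions completes the proof.
\end{proof}

\begin{lemma}[Coverage bounds search depth]\label{lem:index}
Let $\pi\ll\piref$ and $x\sim\rho$, and let $a_1,a_2,\dots$ be independent draws from $\piref(\cdot\mid x)$. There is a random index $I$ with $a_I\sim\pi(\cdot\mid x)$ given $x$ and $\E[I-1]\le\cC^\pi$. If $\cC^\pi_\infty\le C$, there is also such an index with $\P(I>k)\le e^{-k/C}$ for all $k$ in place of the bound on its mean.
\end{lemma}

\begin{proof}
Fix $x$ and put $z(a)=\pi(a\mid x)/\piref(a\mid x)$. Let $T_1<T_2<\cdots$ be an independent Poisson process of unit rate, and let $I$ minimize $T_i/z(a_i)$. The points $(T_i/z(a_i),a_i)$ with $z(a_i)>0$ form a Poisson process with intensity $dt\otimes\pi(\cdot\mid x)$. Hence the minimum $W$ is standard exponential and independent of $a_I\sim\pi(\cdot\mid x)$.

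Given $(W,a_I)$, the other points $(T_i,a_i)$ form a Poisson process restricted to $\{t>Wz(a)\}$. The number of them with $t<T_I$ has mean at most $T_I=Wz(a_I)$. Taking expectations gives $\E[I-1]\le\cC^\pi$.

For the last claim, accept each $a_i$ with probability $z(a_i)/C$, and let $I$ be the first accepted index.
\end{proof}

\begin{lemma}[Shattering with prescribed labels]\label{lem:cube}
For each $S\subseteq[N]$, let $f_S:[N]\to[Q]$ be any map. There are a set $T\subseteq[N]$ with $|T|\ge N/\log_2^2(3NQ^2)-1$ and labels $(u_i,v_i)_{i\in T}$ with the following property. For every $T'\subseteq T$, some $S$ satisfies $S\cap T=T'$, $f_S(i)=u_i$ on $T'$, and $f_S(i)=v_i$ on $T\setminus T'$.
\end{lemma}

\begin{proof}
Say that a family $\cF$ of subsets of $[N]$ shatters $(T,u,v)$ if the stated property holds with $S\in\cF$. Put $B=3NQ^2$. We show by induction that a family with $|\cF|\ge B^t$ shatters at least $2^t$ labeled sets. For $t=0$, it shatters the empty set.

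For $t\ge1$, form $\lfloor|\cF|/2\rfloor\ge|\cF|/3$ disjoint pairs from $\cF$. Order each pair as $(S,S')$ so that some $i\in S\setminus S'$ exists, and record $(i,f_S(i),f_{S'}(i))$. At least $B^{t-1}$ pairs have the same record. Let $\cF_1$ and $\cF_0$ consist of their first and second members.

Each of these two families shatters at least $2^{t-1}$ labeled sets, none of which contains $i$. A labeled set shattered by either is shattered by $\cF$. If it is shattered by both, then $\cF$ also shatters its extension by the common record. Thus $\cF$ shatters at least $2^t$ labeled sets.

Apply this to all subsets of $[N]$, with $t=\lfloor N/\log_2B\rfloor$. There are at most $B^j$ labeled sets of size at most $j$, so one of the shattered sets has size at least $t/\log_2B$.
\end{proof}

\section{Proofs of the Upper Bounds}

\subsection{Proof of Theorem~\ref{thm:rates}, Part 1}

Let $d=\sdim(\gamma)<\infty$ and $m=\lfloor n/2\rfloor$, and let $L$ be as in Lemma~\ref{lem:cand}. We first show that, for either index $I$ of Lemma~\ref{lem:index}, Algorithm~\ref{alg:tour} satisfies
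\begin{equation}\label{eq:tour}
J(\pi)-\E J(\pihat)\le3\gamma+\P(I>k)+O\big(\sqrt{kL/n}\big).
\end{equation}
We may assume $kL\le n$.

If $g$ is $(-\gamma,\gamma)$-correct on a slate and $i$ beats $j$, then $r_i>r_j-\gamma$. An index with the most wins beats every other index either directly or through one intermediate index. Otherwise, some index would beat it and everything it beats, and so would have more wins. Therefore $r_{i_g}\ge\max_ir_i-2\gamma$ on such a slate. By \eqref{eq:plant} and Lemma~\ref{lem:cand}, with probability $1-1/m$ some $g\in\cG$ has
\[
\E_Z\big[\max_iw_i-w_{i_g}\big]\le\gamma/2+L/m.
\]

By Bernstein's inequality, with probability $1-1/m$ the average of $\what(i_g)$ is within $O(\sqrt{kL/n})$ of $\E_Z[w_{i_g}]$ for all $g\in\cG$. On these two events, \eqref{eq:plant} gives
\[
\E_Z\big[\max_ir_i-r_{i_{\ghat}}\big]\le6\,\E_Z\big[\max_iw_i-w_{i_{\ghat}}\big]\le3\gamma+O\big(\sqrt{kL/n}\big).
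\]
The failure events contribute $O(1/n)$. Since $\E\max_{i\le k}r_i\ge J(\pi)-\P(I>k)$, this proves \eqref{eq:tour}.

Put $L_0=(d+1)\log^2n$. We may assume $CL_0\le n$. If $\cC^\pi\le C$, then $\P(I>k)\le C/k$ by Markov's inequality, and we take $k=\lceil(C^2n/L_0)^{1/3}\rceil$. If $\cC_\infty^\pi\le C$, we take $k=\lceil C\log n\rceil$. In both cases $L\lesssim L_0$, and the stated bounds follow. \qed

\subsection{Proof of Theorem~\ref{thm:bar}}

If there are no levels, then $36K^2(\gamma+2\beta)>1$ and \eqref{eq:bar} is trivial. Otherwise $144\cdot2^\ell\le n$, so $m\ge2$ and $\ell\le\log_2n$. Fix a level and condition on the earlier batches, so that $i_0$ is a fixed function of the slate. Write $L=(d+1)\log^2n$ and $\xi=L/(\beta m)$.

\paragraph{Correct panels.}
Call a panel $g$ correct on $Z$ if each $g_t$ is $(\theta_t,K\theta_t)$-correct on $Z$. An answer $1$ from $g_t$ then implies a gap above $\theta_t$, and an answer $0$ implies a gap below $K\theta_t$. Every replacement in the scan gains more than $\theta_2$, and so
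\begin{equation}\label{eq:scan}
i_g\ne i_0\ \Longrightarrow\ r_{i_g}-r_{i_0}>\theta_2,
\qquad\text{and}\qquad r_{i_g}>\max_{i\le k}r_i-K\theta_2 .
\end{equation}
By Lemma~\ref{lem:cand}, $\log|\cG|\lesssim L$. Also, with probability $1-3/m$, some $f^\star\in\cG$ is correct on a fresh slate except with probability $O(L/m)$. Condition on such a set $\cG$.

\paragraph{Means of the audits.}
Define two errors of a panel $g$ on a slate:
\[
e^1_g=(r_{i_0}-r_{i_g})_+,\qquad e^2_g=\Big(\max_{i\le k}r_i-r_{i_g}-2K\theta_3\Big)_+ .
\]
Let $E^h_{g,f}$ be the event in the indicator defining $X^h_{g,f}$. It is determined by $Z$. We claim that for $h\in\{1,2\}$,
\begin{align}
g\text{ correct on }Z&\ \Longrightarrow\ \E[X^h_{g,f}\mid Z]\le-\frac{\theta_1}{24}\ind\{E^h_{g,f}\},\label{eq:pass}\\
f\text{ correct on }Z&\ \Longrightarrow\ \E[X^h_{g,f}\mid Z]\ge\frac{\theta_1}{24}\ind\{E^h_{g,f}\}+\frac{e^h_g}{24}.\label{eq:catch}
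\end{align}

Take $h=1$. If $g$ is correct, then on $E^1_{g,f}$ equations \eqref{eq:plant} and \eqref{eq:scan} give $w_{i_g}-w_{i_0}\ge\theta_2/6$. The conditional mean is thus at most $-\theta_2/12$.

If $f$ is correct, then on $E^1_{g,f}$ we have $r_{i_g}-r_{i_0}<K\theta_1=\theta_2/6$. Hence $w_{i_g}-w_{i_0}\le\theta_2/24-e^1_g/6$, and the conditional mean is at least $\theta_2/24+e^1_g/6$. Off this event, either $i_g=i_0$ or $r_{i_g}-r_{i_0}>\theta_1$, so $e^1_g=0$.

Take $h=2$, and put $D=r_{i_f}-r_{i_g}$. If $g$ is correct, then $D<K\theta_2=\theta_3/6$. On $E^2_{g,f}$ the conditional mean is thus at most $\theta_3/24-\theta_3/12=-\theta_3/24$.

If $f$ is correct, then \eqref{eq:scan} for $f$ gives $e^2_g\le(D-K\theta_3)_+$, which vanishes off $E^2_{g,f}$. On that event $D>\theta_3$, so the conditional mean is at least $D/6-\theta_3/12\ge(\theta_3+D)/24$. This proves \eqref{eq:pass} and \eqref{eq:catch}.

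\paragraph{Concentration.}
By \eqref{eq:plant}, $|X^h_{g,f}|\le k+1$ and $\E[(X^h_{g,f})^2]\le9k\,\P(E^h_{g,f})$. Bernstein's inequality and a union bound show that, with probability $1-1/m$, for all $g,f,h$,
\begin{equation}\label{eq:bern}
\big|\overline X^h_{g,f}-\E X^h_{g,f}\big|
\le O\bigg(\sqrt{\frac{k\,\P(E^h_{g,f})L}{m}}+\frac{kL}{m}\bigg)
\le\frac{\theta_1}{24}\P(E^h_{g,f})+O(\xi).
\end{equation}
The last step uses the AM--GM inequality and $\beta k\le\theta_1\le1$.

Both sides of \eqref{eq:pass} and \eqref{eq:catch} are bounded by absolute constants. Slates on which $f^\star$ is incorrect therefore contribute $O(L/m)=O(\xi)$ to their expectations.

Combining \eqref{eq:pass} and \eqref{eq:bern} gives $\overline X^h_{f^\star,f}\le O(\xi)$ for all $f$ and $h$. By the choice of $\ghat$, it follows that $\overline X^h_{\ghat,f^\star}\le O(\xi)$. Now \eqref{eq:catch} and \eqref{eq:bern} give $\E_Z[e^h_{\ghat}]\lesssim\xi$. Write $e_j=e^1_{\ghat}+e^2_{\ghat}$ at level $j$. The failure events have probability $O(1/m)$, so $\E[e_j]\lesssim\xi$ unconditionally.

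\paragraph{Regret.}
Draw an infinite sequence of responses at the test prompt, with the first index $I$ of Lemma~\ref{lem:index}. Let $j\ge1$ be minimal with $2^j\ge I$, so that $2^j\le2I$.

Suppose $j\le\ell$. The incumbent after level $j$ has reward at least $r_I-72K^3(\gamma+\beta2^j)-e_j$, and each later level $j'$ loses at most $e_{j'}$. The output therefore has reward at least
\[
r_I-72K^3(\gamma+2\beta I)-\sum_{j'=1}^{\ell}e_{j'} .
\]
If $j>\ell$, this expression is negative, so the bound still holds. Taking expectations, with $\E I\le2\cC^\pi$ and $\ell\xi\lesssim(d+1)\log^4n/(\beta n)$, proves \eqref{eq:bar}.

For \eqref{eq:bar2}, take $\beta^2=(d+1)\log^4n/(K^3Cn)$. If this $\beta$ lies outside $[1/n,1]$, the right side of \eqref{eq:bar2} exceeds $1$. \qed

\section{Proofs of the Lower Bounds and Characterizations}

We use the inequality
\begin{equation}\label{eq:kl}
D_{\mathsf{KL}}\big(\mathrm{Ber}(\sigma(u))\,\|\,\mathrm{Ber}(\sigma(v))\big)\le(u-v)^2/8,
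\end{equation}
which holds because $t\mapsto\log(1+e^t)$ has second derivative at most $1/4$.

Take finitely many triples $(x_i,a_i,b_i)$ with distinct prompts and $a_i\ne b_i$, and let $p\le1/2$. The associated \emph{$p$-design} has $\rho$ uniform on these prompts, $\piref(a_i\mid x_i)=p$ and $\piref(b_i\mid x_i)=1-p$. A sample is \emph{informative} if its two responses differ, which has probability $2p(1-p)$. All other samples have fair labels. A deterministic policy that plays $a_i$ on a fraction $q$ of the prompts, and $b_i$ on the rest, satisfies
\begin{equation}\label{eq:cov}
\cC^\pi_\infty\le1/p,\qquad\cC^\pi\le q/p+1/(1-p).
\end{equation}
Outside the support of $\rho$, comparators are taken to equal $\piref$.

\begin{lemma}\label{lem:signs}
Let $\omega$ be uniform on $\{\pm1\}^d$. Given $\omega$, let $\cD$ consist of $n$ independent samples from a fixed $p$-design, in which each informative label has KL divergence at most $\kappa$ from a fair coin. If $pn\kappa\le d/16$, then every estimator has $\frac1d\sum_i\P(\widehat\omega_i\ne\omega_i)\ge1/4$.
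\end{lemma}

\begin{proof}
Comparing with the law under fair labels gives the mutual information bound $\mathsf I(\omega;\cD)\le2pn\kappa$. The coordinates are independent, so $\sum_i\mathsf I(\omega_i;\cD)\le\mathsf I(\omega;\cD)$. By Pinsker's inequality, $\P(\widehat\omega_i\ne\omega_i)\ge\frac12-\sqrt{\mathsf I(\omega_i;\cD)/2}$. Average over $i$ and apply Jensen's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rates}, Parts 2 and 3}

\paragraph{Part 2.}
Choose a $(-\gamma,\gamma)$-shattered set of size $d\ge2n/C$. By duplication, we may take its prompts to be distinct. Use the design with $p=1/C$, and draw a reward that realizes a uniformly random sign pattern $\omega$. By \eqref{eq:cov}, the policy that plays the better response at each prompt has $\cC^\pi_\infty\le C$.

The learner's response at $x_i$ is an estimate of $\omega_i$, and an error costs at least $\gamma$. By \eqref{eq:kl}, Lemma~\ref{lem:signs} applies with $\kappa=1/8$. The expected regret is therefore at least $\gamma/4$.

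\paragraph{Part 3.}
Let $\mathcal X=[d]\times\mathbb N$, $\mathcal A=\{a,b\}$ and $r(x,b)=1/2$. The class contains all rewards with
\[
\Delta_r((i,t),a,b)=\omega_i\,\alpha(i,t)/2,\qquad\omega\in\{\pm1\}^d,\quad\alpha:\mathcal X\to\{0,1\}.
\]
It is symmetric. Within a group $i$, the signs of all nonzero gaps are determined by $\omega_i$. A shattered set thus contains at most one triple from each group, and the sign dimension is at most $d$.

Let $q_0=\min\{1/8,(Cd/(4n))^{1/3}\}$, and fix a rational $q\in[q_0/2,q_0]$. Take $T$ with $qT$ an integer. Use the design on $[d]\times[T]$ with $p=4q/C\le1/4$. Draw $\omega$ uniformly, and in each group set $\alpha=1$ on a uniformly random set of $qT$ prompts. The policy that plays $a$ exactly where its gap is positive is optimal. By \eqref{eq:cov}, it has $\cC^\pi\le C/4+4/3\le C$.

Fix $n$ and let $T\to\infty$. With probability $1-o(1)$, the sampled prompts and the test prompt are distinct. Their $\alpha$-values are then within $o(1)$ in total variation of independent $\mathrm{Ber}(q)$ variables.

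In this limiting experiment, an informative label has bias of magnitude $q(\sigma(1/2)-1/2)\le q/8$. Its KL divergence from a fair coin is at most $\kappa=q^2/16$. Since $pn\kappa=nq^3/(4C)\le d/16$, Lemma~\ref{lem:signs} applies. A response that disagrees with $\omega_i$ costs $q/2$ in expectation, so $\Mm_n(C)\ge q/8$. \qed

\subsection{Proof of Theorem~\ref{thm:char}}

Clearly (a) implies (b). Assume (c). Choose $\gamma_n\to0$ and $k_n\to\infty$ slowly enough that $k_n(\sdim(\gamma_n)+1)\log^2n/n\to0$. Apply \eqref{eq:tour}, using $\P(I>k)\le\min\{1,\cC^\pi/k\}\le\sqrt{\cC^\pi/k}$ and $\cC^\pi\ge1$. This gives (a).

It remains to prove the final claim, which shows that (b) implies (c). Fix $n$ and suppose $\sdim(\gamma)=\infty$. If there are arbitrarily large shattered sets with distinct prompts, the proof of Theorem~\ref{thm:rates}, part 2, applies with $C=2$. Otherwise, there are arbitrarily large shattered sets whose triples $(x,a_i,b_i)$ share one prompt.

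Fix $\alpha\in(0,\gamma/2)$. Apply Lemma~\ref{lem:cube} to the rewards that witness shattering, labeling coordinate $i$ by the pair $(r(x,a_i),r(x,b_i))$ rounded down to multiples of $\alpha$. This gives arbitrarily many coordinates with two prescribed labels each.

Between the two cases the gap changes by at least $2\gamma$. Hence one of $a_i,b_i$, call it $c_i$, has rounded rewards that differ by at least $\gamma-\alpha$. By the pigeonhole principle, we can retain an arbitrarily large even number $m$ of coordinates at which these rounded rewards are the same two numbers $v<u$. Every assignment of $v$ and $u$ to $c_1,\dots,c_m$ is realized within $\alpha$ by a member of $\cR$. In particular, the $c_i$ are distinct.

Let $\rho$ be the point mass at $x$, and let $\piref$ be uniform on the $c_i$. First assign the exact rewards $v$ and $u$ by independent fair coins. The uniform policy on the better half of the responses has $\cC_\infty^\pi=2$ and expected value $u-o(1)$ as $m\to\infty$.

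With probability $1-o(1)$, no response occurs twice in the data. An unseen response then has posterior probability $1/2$ of having reward $u$. A seen response occurs in one comparison, whose outcome has likelihood in $[\sigma(-1),\sigma(1)]$ under either reward. Its posterior probability of having reward $u$ is at most $\sigma(1)/(\sigma(1)+\sigma(-1))<3/4$. The expected regret is therefore at least $(\gamma-\alpha)/4-o(1)$.

Passing to the actual members of $\cR$ changes rewards by at most $\alpha$, and changes the data law by $O(n\alpha)$ in total variation. Let $m\to\infty$ and then $\alpha\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:sqrt}}

For (c)$\Rightarrow$(a), apply \eqref{eq:bar2} with $\gamma=1/n$ and $K=d=\rdim(1/n)$. The implication (a)$\Rightarrow$(b) is immediate. For (b)$\Rightarrow$(c) we prove a quantitative statement.

\begin{lemma}\label{lem:converse}
There are absolute constants $c,c',k_0>0$ such that the following holds. Let $\cR$ be symmetric with duplicable prompts. Let $K\ge2$ be an integer, and suppose that $\dim(\theta,K\theta)\ge K$ for some $\theta\ge\gamma$. Put $\Lambda=\log(2/\gamma)$ and $k=\lfloor(cK/\Lambda^3)^{1/6}\rfloor$. If $k\ge k_0$, then some $n\le\gamma^{-3}$ satisfies
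\[
\Mm_n(2)\ge c'\sqrt{k/n}.
\]
\end{lemma}

Suppose $\rdim(\gamma)\ge3$. By minimality, $K=\rdim(\gamma)-1$ satisfies the shattering hypothesis of the lemma. Under (b), the lemma forces $k\le\max\{k_0,\mathrm{polylog}(1/\gamma)\}$. Hence $K\le\mathrm{polylog}(1/\gamma)$, which is (c).

\begin{proof}[Proof of Lemma~\ref{lem:converse}]
Note that $K\le1/\gamma$, because $K\theta\le1$.

\emph{Step 1: a cube with prescribed gaps.}
Take $K$ shattered triples with distinct prompts. Put $\alpha=\gamma/K^3\ge\gamma^4$, and apply Lemma~\ref{lem:cube} to the gaps rounded to precision $\alpha$. We obtain $\Omega(K/\Lambda^2)$ coordinates. Choosing an attained gap for each prescribed label gives numbers $u_i\ge K\theta$ and $v_i\le\theta$. Every vector in $\prod_i\{u_i,v_i\}$ is within $\alpha$, coordinatewise, of the gaps of a member of $\cR$. By symmetry, so is its negative.

Let $s_i=\max\{u_i,|v_i|\}\in[\gamma,1]$. Call $i$ \emph{lopsided} if $\min\{u_i,|v_i|\}\le s_i/k$, and \emph{balanced} otherwise. A balanced coordinate has $v_i<0$, since $0\le v_i\le u_i/K$ would make it lopsided. There are two types and $O(\Lambda)$ dyadic ranges for $s_i$. For $c$ small enough, we can thus retain $m\ge k^6$ coordinates of one type, with all $s_i\in[s/2,s]$ for some $s\in[\gamma,1]$.

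\emph{Step 2: the prior.}
Put $t(u)=2\sigma(u)-1=\tanh(u/2)$. Draw independent variables $D_i\in\{u_i,v_i\}$ as follows, and write $\mu_i=\E D_i$.
\begin{itemize}
\item In the lopsided case, choose the value of larger magnitude with probability $1/k$. Then $\E|D_i|\le2s/k$, so $|\mu_i|\le2s/k$ and $|\E\,t(D_i)|\le s/k$.
\item In the balanced case, choose the probabilities so that $\E\,t(D_i)=0$. Then $|\mu_i|\le s$. By concavity of $t$ on $[0,\infty)$, the value of larger magnitude has probability at least $1/(k+1)$.
\end{itemize}
Let $\omega$ be an independent uniform sign. Until Step 5, take the gaps to be exactly $\omega D_i$.

Use the design with $p=2/k$, and set $n=\lfloor\eta k^3/s^2\rfloor$ for a small absolute constant $\eta$. The expected number of informative samples is
\[
M=2p(1-p)n\le4\eta k^2/s^2 .
\]
Define the \emph{gain} of a policy as its value minus the value of always playing $b_i$.

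\emph{Step 3: the comparator.}
In both cases $\P(|D_i|=s_i)\ge1/(2k)$. We can therefore mark coordinates, independently of each other and of $\omega$, so that each is marked with probability $1/(2k)$ and every marked coordinate has $|D_i|=s_i$.

If at most $m/k$ coordinates are marked, the comparator plays $a_i$ at the marked coordinates with $\omega D_i>0$, and $b_i$ elsewhere. Otherwise it always plays $b_i$. By \eqref{eq:cov}, $\cC^\pi\le1/2+1/(1-2/k)\le2$ for $k\ge6$.

Given that $i$ is marked, the expected number of marks is at most $1+m/(2k)\le2m/(3k)$. By Markov's inequality, there are at most $m/k$ marks with conditional probability at least $1/3$. The expected gain of the comparator is thus at least
\begin{equation}\label{eq:gain}
\frac1{2k}\cdot\frac13\cdot\frac12\cdot\frac s2=\frac{s}{24k}.
\end{equation}

\emph{Step 4: the learner.}
Write $\pihat_i=\pihat(a_i\mid x_i)$. The learner's expected gain is the average over $i$ of
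\begin{equation}\label{eq:split}
\mu_i\,\E[\omega\pihat_i]+\E[\omega(D_i-\mu_i)\pihat_i].
\end{equation}

Let $P_+$ and $P_-$ be the data laws given $\omega$, and let $P_0$ be the law with fair labels. Let $D'$ be an independent copy of $D$. Given the gaps, the likelihood ratio of an informative label at prompt $i$ relative to a fair label is $1\pm t(D_i)$. Therefore
\begin{align*}
\E_{P_0}\Big[\Big(\frac{dP_\pm}{dP_0}\Big)^2\Big]
&=\E\Big[\Big(1+\frac{M}{nm}\sum_it(D_i)t(D_i')\Big)^n\Big]
\le\prod_i\E\exp\Big(\frac Mm\,t(D_i)t(D_i')\Big)\\
&\le\exp\Big(M\max_i\big(\E\,t(D_i)\big)^2+\frac{M^2s^4}{m}\Big).
\end{align*}
The last step uses $|t(D_i)|\le s$, $Ms^2/m\le1$, and $e^z\le1+z+z^2$ for $|z|\le1$.

The exponent is $O(\eta)$ in the lopsided case and $O(\eta^2/k^2)$ in the balanced case. The total variation distance between $P_+$ and $P_-$ is accordingly $O(\sqrt\eta)$ or $O(\eta/k)$. With the respective bounds on $|\mu_i|$, the first term of \eqref{eq:split} is $O(\sqrt\eta\,s/k)$ in both cases.

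For the second term, condition on $\omega$ and on all $D_j$ with $j\ne i$. By \eqref{eq:kl}, changing $D_i$ changes the data law by at most $(M/m)(2s)^2/8=O(\eta/k^4)$ in KL divergence. By Pinsker's inequality, it changes the mean of $\pihat_i$ by $O(1/k^2)$. Since $D_i-\mu_i$ is centered and $|u_i-v_i|\le2s$, the second term is $O(s/k^2)$.

\emph{Step 5: returning to the class.}
Replace each vector $(\omega D_i)_i$ by the gaps of a member of $\cR$ within $\alpha\le s/k^3$ of it. By \eqref{eq:kl}, the data law changes by $O(\alpha\sqrt M)=O(1/k^2)$ in total variation. Both expected gains therefore change by $O(s/k^2)$. Together with \eqref{eq:gain}, this gives
\[
\Mm_n(2)\ge\frac sk\Big(\frac1{24}-O(\sqrt\eta)-O(1/k)\Big)\ge\frac{s}{48k},
\]
on choosing $\eta$ small and then $k_0$ large. Finally, $\eta k^3/(2s^2)\le n\le\gamma^{-3}$, so $s/k\ge\sqrt{\eta k/(2n)}$.
\end{proof}

\section{Proofs for Section~\ref{sec:understanding}}

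\begin{proof}[Proof of Corollary~\ref{cor:convex}]
Suppose that rewards $r_S$ witness $(\theta,2\theta)$-shattering. The rewards $(r_S+1-r_{S^c})/2$ belong to $\cR$ and witness $(-\theta/2,\theta/2)$-shattering. Hence $\dim(\theta,2\theta)\le\sdim(\gamma)$ for all $\theta\ge2\gamma$.

Take $\gamma>\gamma_n(C)$, so that $C\cdot\sdim(\gamma)\le n\gamma^2$. If $\sdim(\gamma)\ge1$, then \eqref{eq:bar2} with $K=2$ gives $\Mm_n(C)\lesssim\gamma\log^2n$. If $\sdim(\gamma)=0$, then by symmetry all gaps have magnitude below $\gamma$, and every policy has regret at most $\gamma$. This proves the upper bound.

Now take $\gamma<\gamma_n(C)$ and a $(-\gamma,\gamma)$-shattered set of size $d>n\gamma^2/C$ with distinct prompts. The convex hull of the witnessing gap vectors contains $[-\gamma,\gamma]^d$. Indeed, for each direction $\lambda$, the witness whose signs agree with those of $\lambda$ has inner product at least $\gamma\|\lambda\|_1$ with it.

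Thus $\cR$ realizes the gaps $\omega_i\gamma/\sqrt2$ exactly, for every $\omega\in\{\pm1\}^d$. Lemma~\ref{lem:signs}, with $p=1/C$ and $\kappa=\gamma^2/16$, gives regret at least $\gamma/(4\sqrt2)\ge\gamma/6$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
We first show that $\dim(\theta,11\theta)\le1$ for all $\theta>0$. If a shattered set is nonempty, then $\theta\le1/22$. At a triple $(x,a,b)$, only $r^-$ then has gap at most $\theta$. At a triple $(x,b,a)$, only $r^-$ can have gap at least $11\theta$. So at each triple one of the two outcomes determines the reward, and no two triples are shattered. Apply \eqref{eq:bar2} with $K=11$, $d=1$ and $\gamma=1/n$.

For the second claim, let $r^\star=r^-$, let $\rho$ be uniform on $[n^3]$, and let $\piref$ be uniform. The comparator always plays $b$. The regret of $\pihat$ against it is $\E_{x\sim\rho}[\pihat(a\mid x)]/20$.

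Let $n_+$ and $n_-$ count the informative comparisons won and lost by $a$. With probability $1-o(1)$, no prompt repeats, $n_+\ge n/5$ and $n_-\le n/3$. Work on this event, and let $T$ contain all prompts except those at which $a$ lost. The reward $r_T$ maximizes the likelihood among rewards with positive gaps, and
\[
\mathcal L(r^-)-\mathcal L(r_T)=n_+\log\frac{\sigma(1/2)}{\sigma(-1/20)}-\frac{n_-}{20}\ge\frac{n_+}{5}-\frac{n_-}{20}>0 .
\]
Thus $r_T$ is a maximum likelihood estimate, and every such estimate strictly prefers $a$ at every prompt. A plug-in method therefore has $\pihat(a\mid x)\ge1/2$ for all $x$.

The pessimistic objective equals $\psi(\mathcal L(r_T))$ at $\piref$. At any $\pi$, it is at most $J_{r_T}(\pi)-J_{r_T}(\piref)+\psi(\mathcal L(r_T))$. Its maximizer thus satisfies $J_{r_T}(\pihat)\ge J_{r_T}(\piref)$. The gap of $r_T$ equals $1/2$ at all but $n$ of the $n^3$ prompts, so $\E_{x\sim\rho}[\pihat(a\mid x)]\ge1/2-O(n^{-2})$. In both cases the expected regret is at least $1/40-o(1)$.
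\end{proof}

\end{document}
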